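# Causal Bandits with Unknown Conditional Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study simple regret in causal bandits with an arbitrary known, fully observed graph and an arbitrary finite set of interventions. The general algorithm of Lattimore, Lattimore and Reid (2016) must be told the distribution of the reward's parents under every intervention. They left open the case in which the conditional distributions are unknown.

We solve this problem up to logarithmic factors and an additive term of order $1/T$. We define a complexity $\rho_T(p)$ of the conditional probability tables $p$. If the tables have $S$ unknown entries, every algorithm has regret $\Omega(\rho_{O(T)}(p))-S/T$ somewhere in a shrinking neighbourhood of $p$. On $n$ variables, an algorithm that is not told $p$ achieves $O(\rho_{T/\mathrm{polylog}}(p))+\tilde O(n^2S/T)$. The table of the reward may be exponentially large and is not counted in $S$. The main tool is a thinning procedure that turns samples from an unknown Bayesian network into independent samples from a known one.

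## 1 Introduction

A causal bandit is a sequential experiment on random variables linked by a known causal graph. In each round the learner intervenes on some variables, then observes all of them together with a reward. After $T$ rounds it recommends an intervention. Its simple regret is the amount by which that intervention falls short of the best one. Interventions share the mechanisms that they leave untouched, so one experiment can be informative about many others.

Lattimore, Lattimore and Reid (2016) introduced the model. For general graphs they obtained regret $\tilde O(\sqrt{m^*/T})$, where $m^*$ measures the overlap between the distributions that the interventions induce on the reward's parents. The bound does not depend on how many values those parents can take, but the algorithm needs the distributions as input. They removed this requirement, and proved a matching lower bound, only for the parallel graph. They posed it as an open problem to estimate the distributions while minimizing simple regret.

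The problem has two difficulties. First, $\sqrt{m^*/T}$ is no longer the right rate, because uncertainty about an upstream mechanism can decide which intervention is best. Second, when the reward has many parents, no parent configuration need ever repeat. The reward table then cannot be estimated entry by entry. Importance weighting avoids this, but it uses exactly the probabilities that are missing.

Our results are as follows.

1. We prove a local minimax lower bound for every graph, intervention set and collection of tables (Theorem 1).
2. We give an algorithm that matches it without knowing the tables, up to a logarithmic factor in the horizon and an additive $\tilde O(n^2S/T)$ (Theorem 4). This is the main result. An additive term of order $S/T$ is unavoidable (Theorem 2).
3. For known tables, the same complexity gives the minimax regret at every horizon within a factor $O(\sqrt{\log 2K})$, where $K$ is the number of candidate interventions (Theorem 3).

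**Related work.** The closest work is that of Yabe et al. (2018), who treat binary variables, hard interventions and unknown tables. For large $T$ they obtain $\tilde O(\sqrt{\max\{\gamma^*,n\}/T})$, with a parameter $\gamma^*$ recalled in Section 4.3. Sawarni et al. (2023) obtain $\tilde O(\sqrt{n/T})$ for bounded in-degree by playing auxiliary covering interventions. Both methods estimate the reward table entry by entry. Up to logarithms, our leading term is never larger than either bound, and it can be smaller by a factor $\sqrt n$.

Sen et al. (2017) study known soft interventions. Maiti, Nair and Sinha (2022) treat single-variable interventions and prove optimality for a family of graphs. Xiong and Chen (2023) give gap-dependent guarantees. The last two works allow hidden variables, which we do not. Cumulative regret is studied by Lu et al. (2020) and Varici et al. (2023), and unknown graphs by Konobeev, Etesami and Kiyavash (2023).

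Several ingredients are borrowed.

- Elimination with designs for pairwise differences is due to Soare, Lazaric and Munos (2014) and Fiez et al. (2019). Narang et al. (2024) develop it for tabular reinforcement learning.
- The modulus $\omega$ and the truncated estimator follow Donoho (1994) and Ma et al. (2022). The lower bound follows the pattern of Foster, Golowich and Han (2023). Theorem 3 is a short combination of these ideas.
- The variance $V$ is of the Cramér–Rao type used by Jiang and Li (2016). Proposition 5 uses a total-variance argument as in Azar, Munos and Kappen (2013).
- The pilot phase uses inverse counts, as in Ménard et al. (2021).

Robins and Ritov (1997) identified the difficulty caused by unknown sampling probabilities in high dimension. Rejection sampling with known probabilities is standard in offline evaluation (Li et al. 2011). Our thinning replaces that knowledge by exchangeability, in the spirit of von Neumann (1951) and Elias (1972).

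## 2 Settings

The variables $X_1,\dots,X_n$ have finite domains and are topologically ordered in a known directed acyclic graph. The parents of the reward $Y\in[0,1]$ form a subvector $Z$ of $X$ with values in $\mathcal Z$. The law of $Y$ given $X$ depends only on $Z$ and has an unknown mean $r(Z)$.

A *row* $e=(v,\pi)$ consists of a variable $X_v$ and a value $\pi$ of its parents. It carries a distribution $p_e$ on the $k_e$ values of $X_v$. Some rows may be known. From now on, $e$ ranges over the unknown rows, and
$$p=(p_e)_e,\qquad S=\sum_e k_e .$$
The reward is not one of the $X_v$, so $|\mathcal Z|$ can be exponential in $S$.

An *action* replaces the mechanisms of some variables by known conditional laws given earlier variables. This covers hard and soft interventions. The learner may play any action in a finite set $\mathcal A$, and must recommend one from a set $\mathcal C\subseteq\mathcal A$ of $K$ *candidates*. The original model has $\mathcal C=\mathcal A$.

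A configuration $x$ *visits* $e=(v,\pi)$ under action $a$ if $a$ leaves $X_v$ alone and the parents of $X_v$ equal $\pi$ in $x$. We then call $x_e=x_v$ the outcome of the row. The law of $X$ under $a$ is
$$P_a(x)=c_a(x)\prod_{e\text{ visited}}p_e(x_e),\tag{1}$$
where $c_a$ is known. Let $q_a(e)$ be the probability of visiting $e$.

For a signed measure $\nu$ on configurations, $\nu(z)$ denotes its $Z$-marginal, and $\langle\nu,h\rangle=\sum_z\nu(z)h(z)$. A *design* is a distribution $\eta$ on $\mathcal A$. We write $P_\eta=\sum_a\eta_aP_a$ and $q_\eta=\sum_a\eta_aq_a$.

In each round the learner plays an action and observes $(X,Y)$. After $T$ rounds it outputs $\hat a\in\mathcal C$. Define
$$\mu_a=\langle P_a,r\rangle,\qquad \Delta_a=\max_{b\in\mathcal C}\mu_b-\mu_a,\qquad R_T(p,r)=\mathbb E\,\Delta_{\hat a}.$$
For a set $\mathcal P$ of tables, $R_T^*(\mathcal P)$ is the minimax regret over $p\in\mathcal P$ and all reward laws.

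**Uncertainty about the reward.** For real $T>0$ and a nonnegative measure $Q$, let
$$\omega_T(\nu;Q)=\max\big\{\langle\nu,h\rangle:\ h\in[-1,1]^{\mathcal Z},\ T\langle Q,h^2\rangle\le1\big\}.$$
Rescaling $h$ shows that $\omega_T\le\omega_{T/\alpha}\le\sqrt\alpha\,\omega_T$ for $\alpha\ge1$.

**Uncertainty about the tables.** By (1), $\mu_a$ is a polynomial in the entries of $p$. Let $g_{a,e}(u)=\partial\mu_a/\partial p_e(u)$. This equals $q_a(e)$ times the expected reward given that $e$ is visited and its outcome is set to $u$. In particular $0\le g_{a,e}\le q_a(e)$. Define
$$G_a(e,u)=\sqrt{p_e(u)}\,\big(g_{a,e}(u)-\mathbb E_{p_e}g_{a,e}\big),\qquad V_\eta(a,b)=\sum_e\frac{\|G_a(e,\cdot)-G_b(e,\cdot)\|^2}{q_\eta(e)},$$
with $0/0=0$. The numerator is $\mathrm{Var}_{p_e}(g_{a,e}-g_{b,e})$, and $\|G_a(e,\cdot)\|\le q_a(e)$.

**The complexity.** The *width* of a set $\mathcal C'\subseteq\mathcal C$ is
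$$W_T(r,\mathcal C')=\inf_\eta\max_{a,b\in\mathcal C'}\Big\{\sqrt{V_\eta(a,b)/T}+\omega_T(P_a-P_b;P_\eta)\Big\}.$$
Let $\mathcal C_r(\varepsilon)=\{a\in\mathcal C:\Delta_a\le\varepsilon\}$. We define
$$\rho_T(p)=\sup\big\{\varepsilon\ge0:\ W_T(r,\mathcal C_r(\varepsilon))\ge\varepsilon\text{ for some }r\in[0,1]^{\mathcal Z}\big\}.\tag{2}$$
Thus $\rho_T$ is the largest scale at which no design can compare all the near-optimal candidates. It is nonincreasing in $T$.

We write $H^2(\nu,\nu')=\sum_x(\sqrt{\nu(x)}-\sqrt{\nu'(x)})^2$. The symbol $\lesssim$ hides absolute constants only, and $\tilde O$ also hides logarithms of $K$, $S$ and $T$.

## 3 Lower Bounds

### 3.1 Lower Bound for Every Instance

To measure the cost of not knowing $p$, we require a learner to do well throughout the neighbourhood
$$B_T(p)=\Big\{p':\ \max_{a\in\mathcal A}\mathrm{KL}(P_a\|P'_a)\le S/T\Big\}.$$

**Theorem 1.** For every graph, action set, candidate set, $p$ and $T$,
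$$R_T^*(B_T(p))\ \ge\ \frac{\rho_{4096T}(p)}{256}-\frac ST .$$

**Proof.** Fix an algorithm and put $T'=4096T$. Take $r$ and $\varepsilon$ with $W_{T'}(r,\mathcal C_r(\varepsilon))\ge\varepsilon$. It suffices to exhibit regret at least $\varepsilon/256-S/T$, so we may assume $\varepsilon>256S/T$.

The *null instance* has tables $p$ and Bernoulli rewards with mean $r^0=\frac12+\frac1{64}(r-\frac12)$. Denote its action means by $\mu^0_c$.

Let $\eta^1$ be the algorithm's expected frequencies of play on the null instance. Let $\eta^2$ pick a row $e$ uniformly and play an action that maximizes $q_c(e)$. If $S=0$, take $\eta^2=\eta^1$. The design $\eta=(\eta^1+\eta^2)/2$ satisfies
$$q_c(e)\le2S\,q_\eta(e)\qquad\text{for all }c\in\mathcal A\text{ and all }e.\tag{3}$$

For this design there are $a,b\in\mathcal C_r(\varepsilon)$ such that one of the two terms in the width is at least $\varepsilon/2$. We construct two instances, labelled $\pm$, with tables in $B_T(p)$ and the following properties.

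- **(A)** The KL divergence from the null law of the history to its law on either instance is at most $1/32$.
- **(B)** There are numbers $\theta_c$ with $\theta_a-\theta_b\ge\varepsilon/16$ and $|\mu_c^\pm-\mu_c^0\mp\theta_c|\le S/T$ for all $c$.

*Case 1: $\omega_{T'}(P_a-P_b;P_\eta)\ge\varepsilon/2$.* Let $h$ attain the maximum. Keep the tables and set $r^\pm=r^0\pm h/8\in[\frac14,\frac34]$. Then (B) holds with $\theta_c=\langle P_c,h\rangle/8$. The divergence in (A) is at most
$$T\cdot\tfrac{16}3\cdot\tfrac1{64}\langle P_{\eta^1},h^2\rangle\le \frac{T}{6T'}\le\frac1{32}.$$

*Case 2: $V:=V_\eta(a,b)\ge\varepsilon^2T'/4$.* Here $V$ and $g$ refer to $r$, and $V$ is finite by (3). Let $f_e$ be $g_{a,e}-g_{b,e}$ minus its mean under $p_e$. Keep the reward $r^0$ and set
$$h_e=\frac{4\varepsilon f_e}{V q_\eta(e)},\qquad p_e^\pm=p_e\,(1\pm h_e).$$
By (3), $|h_e|\le16S\varepsilon/V\le64S/(\varepsilon T')\le\frac12$. So each $p^\pm_e$ is a distribution, and $\mathrm{KL}(p_e\|p_e^\pm)\le\mathbb E_{p_e}h_e^2$. Moreover,
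$$\sum_eq_\eta(e)\,\mathbb E_{p_e}h_e^2=\frac{16\varepsilon^2}V\le\frac1{64T}.$$
The chain rule and $\eta^1\le2\eta$ give (A). The chain rule and (3) give $\mathrm{KL}(P_c\|P_c^\pm)\le S/T$ for every $c$. Lemma 11 then gives (B) with $\theta_c=\frac1{64}\sum_e\mathbb E_{p_e}[g_{c,e}h_e]$, for which $\theta_a-\theta_b=\varepsilon/16$.

In both cases, the gaps of any output $c$ on the two instances sum to at least
$$\mu_a^++\mu_b^--\mu_c^+-\mu_c^-\ \ge\ (\mu_a^0+\mu_b^0-2\mu_c^0)+\frac\varepsilon{16}-\frac{4S}T\ \ge\ \frac\varepsilon{32}-\frac{4S}T .$$
Hence, for one of the two signs, the output has gap at least $\varepsilon/64-2S/T$ on that instance with null probability at least $\frac12$. By (A) and Pinsker's inequality, the same event has probability at least $\frac14$ on the instance itself. ∎

### 3.2 Lower Bound on the Additive Term

The design in the width is chosen with knowledge of $p$. A learner must also pay for finding it.

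**Theorem 2.** Let $T\ge K\ge12$. There is a problem with $n=2$ and $S=2K$, and tables $p^1,\dots,p^K$, such that
$$\rho_{T'}(p^i)\le\sqrt{\frac K{TT'}}\quad\text{for all $i$ and $T'$},\qquad R^*_T(\{p^1,\dots,p^K\})\ge\frac S{48T}.$$

**Proof.** Take the graph $X_1\to X_2\to Y$ with $X_2$ binary, and the actions $do(X_1=i)$ for $i\in[K]$. Only the rows of $X_2$ are unknown. Under $p^i$, row $i$ yields $1$ with probability $\theta=K/(12T)$, and the other rows always yield $0$.

The design that plays only $i$ has $V_\eta\le\theta$. By Cauchy–Schwarz it also has $\omega_{T'}\le\sqrt{2\theta/T'}$. This proves the first claim.

For the second, let $Y=X_2$ and run the algorithm on tables that always yield $0$. Some $i$ is played at most $3T/K$ times in expectation and is output with probability at most $3/K\le\frac14$. A coupled run on $p^i$ differs with probability at most $3\theta T/K=\frac14$. So the regret on $p^i$ is at least $\theta/2$. ∎

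## 4 Algorithms and Analysis

### 4.1 Known Tables

Suppose we have $\tau$ i.i.d. records, each either empty or a pair $(Z,Y)$. Suppose also that the probability $Q(z)$ of a record with $Z=z$ is known.

Given a signed measure $\nu$ and a parameter $L>0$, put $T_0=\tau/L$ and $\omega=\omega_{T_0}(\nu;Q)$. Let $w(z)=\nu(z)/Q(z)$ if $0<|\nu(z)|\le T_0\,\omega\,Q(z)$, and $w(z)=0$ otherwise. We estimate $\langle\nu,r\rangle$ by
$$\mathrm{Est}(\nu)=\frac1\tau\sum_{\text{nonempty records}}w(Z)\,Y .$$

When $S=0$, the learner plays a near-optimal design for $T$ rounds and outputs the candidate $b$ that minimizes $\max_{a\in\mathcal C}\mathrm{Est}(P_a-P_b)$.

**Theorem 3.** If $S=0$, then $\rho_T=\inf_\eta\max_{a,b\in\mathcal C}\omega_T(P_a-P_b;P_\eta)$, and for every $T$,
$$\rho_T\ \lesssim\ R_T^*\ \lesssim\ \sqrt{\log(2K)}\;\rho_T .$$

The proof is in Appendix A.

### 4.2 Unknown Tables

Assume $S\ge1$ and $T\ge2$. Set
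$$J=\lceil\log_2T\rceil,\quad \tau=\Big\lfloor\frac T{3J+1}\Big\rfloor,\quad \ell=4\log(2ST),\quad L=4\log(2KST),\quad T_0=\frac\tau L .$$

The algorithm maintains lower bounds $\underline p_e\le p_e$. They define a *killed network*, in which row $e$ yields $u$ with probability $\underline p_e(u)$ and ends the run with the remaining probability. Let $\underline P_a(x)$ be the probability of finishing with $x$, and let $\underline q_a(e)$ be the probability of arriving at $e$ alive. Both are known to the learner and nondecreasing in $\underline p$.

> **Algorithm 1: Pilot**
>
> Start with $N_e=0$ and $\underline p_e=0$ for all $e$. For $t=1,\dots,\tau$:
>
> 1. Set $\beta_e=4\sqrt{\ell/N_e}$ and $\phi_e=\min\{1,9k_e\beta_e^2\}$. Call $e$ *trusted* if $\phi_e<1$.
> 2. For trusted $e$, let $\hat p_e$ be its empirical law so far, and set $\underline p_e(u)\leftarrow\max\{\underline p_e(u),(\sqrt{\hat p_e(u)}-2\beta_e)_+^2\}$.
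> 3. Let $\sigma_t=\max_{a\in\mathcal A}\sum_e\underline q_a(e)\phi_e$, and play a maximizer $a_t$.
> 4. Set $N_e\leftarrow N_e+\underline q_{a_t}(e)$.
>
> Return $\sigma=\min_t\sigma_t$, the values of $N_e,\beta_e,\phi_e,\underline p_e$ used in line 3 of a minimizing round, and the uniform mixture $\eta^0$ of $a_1,\dots,a_\tau$.

These outputs stay fixed from now on.

The next procedure produces samples from the killed network. Ordinary rejection sampling would need the unknown ratios $\underline p_e/p_e$. Instead, we draw the *counts* that the killed network would produce and retain a random subset of the data with those counts.

> **Algorithm 2: Thin$(\eta)$**
>
> 1. Play $\tau$ independent actions from $\bar\eta=(\eta+\eta^0)/2$. Mark all these rounds alive.
> 2. For $v=1,\dots,n$ and each unknown row $e$ of $X_v$:
>    - Let $I$ be the set of live rounds that visit $e$.
>    - Simulate $|I|$ independent draws from $\underline p_e$. Let $i_u$ be the number that yield $u$.
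>    - For each $u$, keep a uniformly random set of $i_u$ rounds of $I$ with outcome $u$. Kill the rest of $I$.
> 3. Return $(Z,Y)$ for each live round and an empty record for each other round.

Lemma 8 shows that, up to a negligible error, the records are i.i.d. with the known measure $Q=\underline P_{\bar\eta}$. So $\mathrm{Est}$ applies to them.

To choose a design for the tables, the learner needs estimates of the $G_a$. Fix $a$ and $e$. Let $A$ be the event that $e$ is visited under $a$, and let $A_u\subseteq A$ be the event that its outcome is $u$. For a nonnegative measure $\nu$, put
$$s_u^\nu=\sqrt{\nu(A)/\nu(A_u)}\;\mathbf 1_{A_u}-\sqrt{\nu(A_u)/\nu(A)}\;\mathbf 1_A,$$
with $s_u^\nu=0$ if $\nu(A_u)=0$. Since $P_a(A_u)=q_a(e)p_e(u)$,
$$G_a(e,u)=\langle s_u^{P_a}P_a,\,r\rangle.\tag{4}$$
We use the known signed measure $\nu_{a,e,u}=s_u^{\underline P_a}\underline P_a$ in place of $s_u^{P_a}P_a$. Finally, define
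$$\mathcal H(\eta)=\{h\in[-1,1]^{\mathcal Z}:T_0\langle\underline P_\eta,h^2\rangle\le1\},\qquad \|G\|_\xi^2=\sum_{e\text{ trusted}}\frac{\|G(e,\cdot)\|^2}{T_0\big(\underline q_\xi(e)+\underline q_{\eta^0}(e)\big)}.$$

> **Algorithm 3: Elimination with unknown tables**
>
> Run Pilot. Set $\kappa_0=20n^2\sigma$, $\kappa=L\kappa_0+1/T_0$ and $\mathcal C_1=\mathcal C$. For $j=1,\dots,J$:
>
> 1. Let $\eta_j$ attain $F_j=\min_\eta\max_{a,b\in\mathcal C_j}\max_{h\in\mathcal H(\eta)}\{\langle\underline P_a-\underline P_b,h\rangle+\langle\underline P_a,h^2\rangle\}$.
> 2. Run Thin$(\eta_j)$, and set $\hat G_a(e,u)=\mathrm{Est}(\nu_{a,e,u})$ for $a\in\mathcal C_j$.
> 3. Let $\xi_j$ attain $U_j=\min_\xi\max_{a,b\in\mathcal C_j}\|\hat G_a-\hat G_b\|_\xi$.
> 4. Play $\tau$ independent actions from $\bar\xi=(\xi_j+\eta^0)/2$. Put $M_e=\lceil\tau\underline q_{\bar\xi}(e)/2\rceil$ for trusted $e$, and $M_e=0$ otherwise. If $u$ occurs $i$ times in the first $M_e$ visits to $e$ in these rounds, set $\tilde p_e(u)=(i+1)/(M_e+k_e)$.
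> 5. Run Thin$(\eta_j)$ afresh, and set $\hat\Delta(a,b)=\mathrm{Est}(\tilde P_a-\tilde P_b)$, where $\tilde P$ is given by (1) with tables $\tilde p$.
> 6. Set $\mathcal C_{j+1}=\{b\in\mathcal C_j:\max_{a\in\mathcal C_j}\hat\Delta(a,b)\le C_0(F_j+U_j+\kappa)\}$.
>
> Output any member of $\mathcal C_{J+1}$.

Here $C_0$ is the absolute constant of Lemma 9. If a step cannot be carried out, for example because a count cannot be met, the algorithm outputs an arbitrary candidate.

Line 1 chooses where to observe rewards. Lines 2 and 3 find the rows that matter for comparing the surviving candidates, and line 4 estimates those rows. Line 5 evaluates the candidates in the estimated network without estimating $r$ itself.

**Theorem 4.** There is an absolute constant $c>0$ such that, for every graph, action set, candidate set, $p$ and reward law, Algorithm 3 satisfies
$$R_T(p,r)\ \lesssim\ \rho_{cT/\Lambda}(p)+\frac{n^2S\,\Lambda\log^2(2ST)}T,\qquad \Lambda=\log T\cdot\log(2KST).$$

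The proof is in Appendix B. It shows that the thresholds in line 6 are valid, and that they are comparable to the width under the best design for the true instance.

### 4.3 Discussions

**Optimality.** Let $T'=\lfloor cT/(4096\Lambda)\rfloor\ge1$. Theorems 1 and 4 give, simultaneously for all $p$,
$$\sup_rR_T(p,r)\ \lesssim\ R^*_{T'}(B_{T'}(p))+\tilde O(n^2S/T).$$
So Algorithm 3 competes with the best learner that has a logarithmically shorter horizon and is told a small neighbourhood of the true tables. Taking suprema over $p$ also determines the global minimax regret of each problem, with the same slack.

**Explicit bounds.** Define
$$m^*=\inf_\eta\max_{a\in\mathcal C}\sum_z\frac{P_a(z)^2}{P_\eta(z)},\qquad D=\inf_\eta\max_{a\in\mathcal C,\,e}\frac{q_a(e)}{q_\eta(e)},$$
$$\gamma^*=\inf_\eta\max_{a\in\mathcal C}\Big\{\sum_z\frac{P_a(z)^2}{P_\eta(z)}+\sum_e\frac{q_a(e)^2}{q_\eta(e)}\Big\}.$$
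Here $m^*$ is the parameter of Lattimore, Lattimore and Reid (2016), and $\gamma^*$ is that of Yabe et al. (2018). The quantity $D$ takes a maximum over rows where $\gamma^*$ takes a sum.

**Proposition 5.** $\rho_T(p)\lesssim\sqrt{\min\{m^*+D,\ \gamma^*\}/T}$.

The proof is in Appendix A. In particular, whenever $D\lesssim m^*$, the leading term $\tilde O(\sqrt{m^*/T})$ requires no knowledge of the tables. Three examples follow.

*Single-variable interventions.* Let the actions be $do()$ and all $do(X_v=u)$, on any graph. Suppose that for all but at most $s\ge1$ pairs $(v,u)$, the value $u$ has probability at least $1/s$ in every row of $X_v$. Split the design equally between $do()$ and the uniform mixture of the exceptional actions. This gives $m^*,D\le2s$, so the leading term is $\tilde O(\sqrt{s/T})$. On the parallel graph with fair bits one can take $s=2$, whereas $\gamma^*\ge n$.

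*Bounded in-degree.* Let the variables be binary, let all in-degrees be at most $d$, and let all hard interventions be playable. Leave each variable alone independently with probability $1/(d+1)$, and otherwise set it to a fair bit. This shows $D\le3(d+1)2^d$. Randomizing $Z$ shows $m^*\le2^d$. For constant $d$ and polynomially many candidates, the leading term is $\tilde O(1/\sqrt T)$, compared with $\tilde O(\sqrt{n/T})$ in Sawarni et al. (2023).

*A case where knowing the tables matters.* In the graph of Theorem 2, let every row be a fair bit. Then $m^*=1$. For $r(z)=z$, all candidates are optimal and $V_\eta(a,b)=(1/\eta_a+1/\eta_b)/4$ for $a\ne b$. Theorem 1 gives local minimax regret $\Omega(\sqrt{K/T})$ once $T/K$ exceeds a constant. So the rate $\sqrt{m^*/T}$ cannot be retained in general.

## 5 Conclusion and Future Work

The quantity $\rho_T(p)$ governs the simple regret of causal bandits with unknown conditional distributions, in the local minimax sense. The characterization holds on every fully observed graph and has no dependence on the size of the reward table.

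Some gaps remain. The two bounds differ by logarithmic factors in the horizon. The additive term is only located between $S/T$ and $\tilde O(n^2S/T)$, so algorithms for special graphs can be better at short horizons. The result is statistical: Algorithm 3 uses exact inference and optimization over designs, and we do not claim polynomial running time. Hidden confounders are not covered.

## Appendix A: Proofs of Theorem 3 and Proposition 5

**Lemma 6.** In the setting of Section 4.1, for fixed $\nu$ and $y\ge1$,
$$\mathbb P\big(|\mathrm{Est}(\nu)-\langle\nu,r\rangle|>4y\omega\big)\le2\exp(-yL).$$

**Proof.** If $\omega=0$, the $Z$-marginal of $\nu$ vanishes and there is nothing to prove. Otherwise let $h(z)$ be $\nu(z)/(T_0\omega Q(z))$ clipped to $[-1,1]$, with $h(z)=\operatorname{sign}\nu(z)$ when $Q(z)=0$. Then
$$\alpha:=\langle\nu,h\rangle=\frac{\langle Q,w^2\rangle}{T_0\omega}+\sum_z|\nu(z)-w(z)Q(z)|,\qquad T_0\langle Q,h^2\rangle\le\frac\alpha\omega .$$
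If $\alpha>\omega$, then $h\sqrt{\omega/\alpha}$ is feasible in the definition of $\omega$ and has value $\sqrt{\alpha\omega}>\omega$, a contradiction. So $\alpha\le\omega$.

The bias is therefore at most $\omega$, and $\langle Q,w^2\rangle\le T_0\omega^2$. Also $|w|\le T_0\omega$. Lemma 13(i) bounds the deviation from the mean by $(\sqrt{2y}+4y/3)\omega$ with the stated probability. ∎

**Proof of Theorem 3.** When $S=0$, the width of a set does not depend on $r$, and a constant $r$ makes every candidate optimal. This gives the formula for $\rho_T$. The lower bound follows from Theorem 1 and $\omega_{4096T}\ge\omega_T/64$.

For the upper bound, assume $K\ge2$. Take $\tau=T$, $L=\log(2K^2)$, and a design whose objective is at most $2\rho_T$. The gap of the output is at most twice the largest error among the $K^2$ estimates. By Lemma 6, that error exceeds $8y\sqrt L\rho_T$ with probability at most $\exp(-(y-1)L)$. Integrating over $y\ge1$ proves the claim. ∎

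**Proof of Proposition 5.** By (2), it suffices to bound $W_T(r,\mathcal C)$ for every $r$. Cauchy–Schwarz gives
$$T\,\omega_T(P_a-P_b;P_\eta)^2\le\sum_z\frac{P_a(z)^2+P_b(z)^2}{P_\eta(z)} .$$
Together with $\|G_a(e,\cdot)\|\le q_a(e)$, this proves the bound with $\gamma^*$.

For the other bound, fix $a$ and define
$$\psi_e=\mathbf 1\{e\text{ visited}\}\,\big(g_{a,e}(X_e)-\mathbb E_{p_e}g_{a,e}\big)/q_a(e).$$
Under $P_a$ these variables are centred and orthogonal. Indeed, rows of the same variable are never visited together, and rows of different variables give martingale differences. Also
$$\mathbb E[r(Z)\psi_e]=\mathbb E\psi_e^2=\|G_a(e,\cdot)\|^2/q_a(e).$$
The sum $\Sigma$ of these numbers satisfies $\Sigma=\mathbb E[(r(Z)-\frac12)\sum_e\psi_e]\le\frac12\sqrt\Sigma$, so $\Sigma\le\frac14$. Hence
$$V_\eta(a,b)\le\max_{c\in\mathcal C,\,e}q_c(e)/q_\eta(e).$$
Averaging the designs for $m^*$ and $D$ completes the proof. ∎

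## Appendix B: Proof of Theorem 4

We may assume $\tau\ge1$, since otherwise the bound is trivial. Within each phase, we may suppose that the $i$th visit to row $e$ reads the $i$th term of an i.i.d. sequence from $p_e$, with independent sequences for different rows and phases. Trusted rows have $N_e>144k_e\ell$, and untrusted rows have $\underline p_e=0$.

**Lemma 7 (Pilot).** With probability $1-O(1/T)$, the following statements hold.

(a) For all $e$, we have $\underline p_e\le p_e$ and $H^2(p_e,\underline p_e)\le\phi_e$. If $\underline p_e(u)>0$, then $\sqrt{\underline p_e(u)}\le\sqrt{p_e(u)}-\beta_e$.

(b) For all $e$, we have $\tau\underline q_{\eta^0}(e)\ge N_e$. Also $\sigma\lesssim S\ell^2/\tau$.

(c) For every $a\in\mathcal A$, each of the following is at most $\kappa_0$:
$$H^2(P_a,\underline P_a),\qquad\sum_z(P_a(z)-4\underline P_a(z))_+,\qquad\sum_e(q_a(e)-4\underline q_a(e))_+,\qquad\sum_eq_a(e)\phi_e .$$

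**Proof.** By Lemma 13(ii) and (iii), two facts hold with probability $1-O(1/T)$.

- For every entry and every $i\le\tau$, the square root of its frequency in the first $i$ visits is within $\sqrt{\ell/i}$ of $\sqrt{p_e(u)}$.
- For every $e$ and $t$, there are at least $\frac12\sum_{s<t}q_{a_s}(e)-\ell$ visits to $e$ before round $t$.

(a) We use induction on $t$. If $\underline p\le p$ has held so far, then so has $\underline q\le q$. A trusted row has therefore been visited at least $N_e/2-\ell\ge N_e/4$ times. Hence
$$\sqrt{p_e(u)}-3\beta_e\le(\sqrt{\hat p_e(u)}-2\beta_e)_+\le(\sqrt{p_e(u)}-\beta_e)_+ .$$
Since $\beta_e$ never increases, the upper bound also holds for earlier updates. This gives (a) for trusted rows. For the other rows, $H^2(p_e,0)=1=\phi_e$.

(b) The first claim holds because $\underline q_a(e)$ is nondecreasing in $t$. For the second, note that $\phi_e\lesssim k_e\ell/(1+N_e)$, and that $N_e$ grows by $\underline q_{a_t}(e)\le1$ in round $t$. Comparison with an integral gives $\sum_t\sigma_t\lesssim S\ell\log(1+\tau)$.

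(c) Draw $X\sim P_a$. If $X$ visits an unknown row $e$ of $X_v$, put $\delta_v=1-\sqrt{\underline p_e(X_v)/p_e(X_v)}$. Otherwise put $\delta_v=0$. Let $\Sigma$ be the sum $\delta_1+\delta_2+\cdots$, stopped just after it first exceeds $\frac12$. Since $\sqrt{\underline P_a/P_a}=\prod_v(1-\delta_v)$,
$$1-\sqrt{\underline P_a(X)/P_a(X)}\le2\Sigma,\qquad\{\underline P_a(X)<P_a(X)/4\}\subseteq\{\Sigma>\tfrac12\}.$$
A prefix on which the sum has not yet stopped has at least a quarter of its true probability in the killed network. Cauchy–Schwarz and (a) therefore give
$$\mathbb E\Sigma^2\le n\sum_e4\underline q_a(e)H^2(p_e,\underline p_e)\le4n\sigma .$$
So $H^2(P_a,\underline P_a)$ and the probability of the event $\{\underline P_a<P_a/4\}$ are both at most $16n\sigma$.

The second quantity in (c) is at most the probability of this event. The third is at most $n$ times that probability, because a configuration visits at most $n$ rows and $\underline q_a(e)\ge\underline P_a(e\text{ visited})$. The fourth is then at most $4\sigma+16n^2\sigma$. ∎

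From now on we condition on a pilot that satisfies Lemma 7. Probabilities within each later phase are conditional on its past.

**Lemma 8 (Thinning).** The output of Thin$(\eta)$ is within total variation distance $5S\exp(-\ell)$ of $\tau$ independent records from the killed network under $\bar\eta$, with the true reward law.

**Proof.** Reveal the data one variable at a time. The state after variable $v$ lists, for each round, either that it is dead or its action and first $v$ values. These states form a Markov chain, because discarding never depends on unrevealed values. We compare this chain with the ideal one in which each round follows the killed network independently.

The two chains treat known mechanisms identically. Different rows of $X_v$ involve disjoint sets of rounds and are processed independently. So consider one row $e$ with $M$ live visitors.

Their true outcomes are i.i.d. from $p_e$, with counts $(i'_u)$. Condition on these counts and on the simulated counts $(i_u)$. If $i_u\le i'_u$ for all $u$, exchangeability makes the thinned outcomes uniform over all arrangements with counts $(i_u)$ and with the remaining positions dead. In the ideal chain, the counts have the same law as $(i_u)$, and the arrangement is uniform given the counts. The two transitions can therefore be coupled to agree unless $i_u>i'_u$ for some $u$.

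This cannot happen when $\underline p_e(u)=0$. Otherwise $e$ is trusted. If $M\ge N_e/4$, then $2\sqrt{\ell/M}\le\beta_e$. By Lemmas 7(a) and 13(ii), $i_u\le i'_u$ then holds except with probability $4\exp(-\ell)$.

In the ideal chain, $M$ is binomial with mean $\tau\underline q_{\bar\eta}(e)\ge N_e/2$. So $M<N_e/4$ has probability at most $\exp(-N_e/16)\le\exp(-\ell)$.

Summing these failure probabilities along the ideal chain gives $5S\exp(-\ell)$. The rewards are revealed last and have the same conditional law in both chains. ∎

**Lemma 9 (Valid thresholds).** There is an absolute constant $C_0$ such that, with probability $1-O(1/T)$, for all $j$, all $a,b\in\mathcal C_j$ and all designs $\xi$,
$$\|\hat G_a-G_a\|_\xi\lesssim F_j+\kappa,\tag{5}$$
$$|\hat\Delta(a,b)-(\mu_a-\mu_b)|\le C_0(F_j+U_j+\kappa).\tag{6}$$

**Proof.** Every measure passed to $\mathrm{Est}$ is determined before the corresponding call to Thin. Also $\underline P_{\bar\eta_j}\ge\underline P_{\eta_j}/2$. By Lemmas 6 and 8, we may therefore assume that every such estimate satisfies
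$$|\mathrm{Est}(\nu)-\langle\nu,r\rangle|\le4\sqrt2\max_{h\in\mathcal H(\eta_j)}\langle\nu,h\rangle.\tag{7}$$
Taking $b=a$ in the definition of $F_j$ shows that
$$\langle\underline P_a,h^2\rangle\le F_j\qquad\text{for }a\in\mathcal C_j,\ h\in\mathcal H(\eta_j).\tag{8}$$

**Error in $\hat G$.** Fix $a\in\mathcal C_j$ and $e$. The integral of $(s_u^\nu)^2$ against $\nu$ is at most $\nu(A)$. So (7), (8) and Cauchy–Schwarz give
$$|\hat G_a(e,u)-\langle\nu_{a,e,u},r\rangle|^2\lesssim q_a(e)F_j .$$

Next we compare $\langle\nu_{a,e,u},r\rangle$ with (4). For a nonnegative measure $\nu$, let $\psi$ and $\psi_u$ be the vector $\sqrt\nu$ restricted to $A$ and to $A_u$. Define $f(\psi)=\sum_xr(z(x))\psi(x)^2/\|\psi\|$, with $f(0)=0$. Then
$$\langle s_u^\nu\nu,r\rangle=\|\psi\|f(\psi_u)-\|\psi_u\|f(\psi).$$
We have $|f(\psi)|\le\|\psi\|$, and differentiation shows that $f$ is $3$-Lipschitz.

Let $\psi$ come from $P_a$ and $\psi'$ from $\underline P_a$. Then $\|\psi'\|^2\le\|\psi\|^2=q_a(e)$ and $\|\psi-\psi'\|^2\le\kappa_0$. Each of the two products above, viewed as a vector indexed by $u$, changes by at most $4\|\psi\|\|\psi-\psi'\|$ in norm. Hence
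$$\|\hat G_a(e,\cdot)-G_a(e,\cdot)\|^2\lesssim k_eq_a(e)(F_j+\kappa_0).$$
For trusted rows, Lemma 7(b) gives
$$\frac1{T_0\,\underline q_{\eta^0}(e)}\le\frac L{N_e}\le\frac{L\phi_e}{k_e}.\tag{9}$$
By Lemma 7(c), $\|\hat G_a-G_a\|_\xi^2\lesssim L\kappa_0(F_j+\kappa_0)$ for every $\xi$. This proves (5).

**Error from the tables.** In line 4, a trusted row has $\tau q_{\bar\xi}(e)\ge\tau\underline q_{\bar\xi}(e)\ge N_e/2$. It therefore receives its $M_e\ge N_e/4$ visits except with probability $\exp(-\ell)$. Let $\hat p_e$ now denote the empirical law of these visits.

By Lemma 13(ii), we may assume $H^2(p_e,\hat p_e)\le k_e\ell/M_e$. The law $\tilde p_e$ mixes $\hat p_e$ with the uniform law, which has weight at most $k_e/M_e\le\phi_e$. So $H^2(p_e,\tilde p_e)\lesssim\phi_e$. This bound is trivial for untrusted rows.

All entries of $\tilde p$ are at least $1/(T+S)$. Lemmas 13(iv) and 7(c) now give
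$$\mathrm{KL}(P_a\|\tilde P_a)=\sum_eq_a(e)\,\mathrm{KL}(p_e\|\tilde p_e)\lesssim\ell\kappa_0\le\kappa.\tag{10}$$

Apply Lemma 11 to $p$ and $\tilde p$. In its linear term, replace $\tilde p_e$ by $\hat p_e$ for trusted rows and by $p_e$ for the others. This costs at most $\sum_eq_a(e)\phi_e\le\kappa_0$. We obtain
$$\langle\tilde P_a-\tilde P_b,r\rangle-(\mu_a-\mu_b)=\sum_{e\text{ trusted}}\big(\mathbb E_{\hat p_e}-\mathbb E_{p_e}\big)(g_{a,e}-g_{b,e})+O(\kappa).$$

The numbers $M_e$ are fixed before line 4 is played, so the sum on the right is a sum of independent centred variables. Each is bounded by $(q_a(e)+q_b(e))/M_e\le2\kappa_0$. Their total variance is at most $4\|G_a-G_b\|_{\xi_j}^2/L$. By Lemma 13(i) and (5), except with probability $2\exp(-L)$,
$$|\langle\tilde P_a-\tilde P_b,r\rangle-(\mu_a-\mu_b)|\lesssim\|G_a-G_b\|_{\xi_j}+\kappa\lesssim U_j+F_j+\kappa.\tag{11}$$

**Error from the reward.** By (10), Lemma 13(iv) and Lemma 7(c), we have $H^2(\tilde P_a,\underline P_a)\lesssim\kappa$. For $h\in\mathcal H(\eta_j)$, Lemma 13(v) and (8) give
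$$\langle\tilde P_a-\tilde P_b,h\rangle\le\langle\underline P_a-\underline P_b,h\rangle+\langle\underline P_a+\underline P_b,h^2\rangle+O(\kappa)\le2F_j+O(\kappa).$$
Together with (7) and (11), this proves (6).

The excluded events have total probability $O\big(JS\exp(-\ell)+J(K^2+KS)\exp(-L)\big)=O(1/T)$. ∎

**Lemma 10 (Small thresholds).** On the event of Lemma 9, for every $j$,
$$F_j+U_j\lesssim W_{T_0}(r,\mathcal C_j)+\kappa .$$

**Proof.** Fix $W>W_{T_0}(r,\mathcal C_j)$, and a design $\eta$ whose objective in the width is at most $W$.

**Bound on $F_j$.** Apply Lemma 12 to the $Z$-marginals of $P_a$ and $\underline P_a$. It gives a design $\eta'$ and a set $\mathcal Z_0$ such that $P_a(\mathcal Z_0)\le9\kappa_0$ for all $a$, and $P_\eta\le8\underline P_{\eta'}$ outside $\mathcal Z_0$.

Let $\eta''$ be the equal mixture of $\eta'$ and a fixed action $a_0\in\mathcal C_j$. If $h\in\mathcal H(\eta'')$, then $T_0\langle P_\eta,h^2\mathbf 1_{\mathcal Z\setminus\mathcal Z_0}\rangle\le16$. Hence
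$$\langle P_a-P_b,h\rangle\le4W+18\kappa_0\qquad\text{for }a,b\in\mathcal C_j.$$
The function $h^2$ also belongs to $\mathcal H(\eta'')$. Moreover, Lemma 7(c) gives
$$\langle P_{a_0},h^2\rangle\le4\langle\underline P_{a_0},h^2\rangle+\kappa_0\le8/T_0+\kappa_0 .$$
So $\langle P_a,h^2\rangle\lesssim W+\kappa$ for all $a\in\mathcal C_j$. By Lemma 13(v), both bounds carry over from $P$ to $\underline P$ up to constants. Thus $F_j\lesssim W+\kappa$.

**Bound on $U_j$.** Apply Lemma 12 to the vectors $q_a$ and $\underline q_a$. It gives a design $\xi$ and a set $\mathcal E_0$ of rows such that $\sum_{e\in\mathcal E_0}q_a(e)\le9\kappa_0$ for all $a$, and $q_\eta\le8\underline q_\xi$ outside $\mathcal E_0$.

On $\mathcal E_0$, use (9) and $\|G_a(e,\cdot)\|\le q_a(e)$. For $a,b\in\mathcal C_j$ this gives
$$\|G_a-G_b\|_\xi^2\le\frac{8V_\eta(a,b)}{T_0}+L(18\kappa_0)^2\lesssim W^2+\kappa^2 .$$
By (5), $U_j\lesssim W+F_j+\kappa$. ∎

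**Proof of Theorem 4.** We first show that, for $\lambda\in(0,1]$ and $\varepsilon\ge0$,
$$W_{T_0}(r,\mathcal C_r(\varepsilon))\le\lambda\varepsilon+\rho_{\lambda^2T_0}(p).\tag{12}$$
Replacing $r$ by $\lambda r$ multiplies the gaps by $\lambda$ and $V_\eta$ by $\lambda^2$. Shortening the horizon can only increase $\omega$. So for any $\varepsilon'>\varepsilon+\rho_{\lambda^2T_0}(p)/\lambda$,
$$W_{T_0}(r,\mathcal C_r(\varepsilon))\le W_{\lambda^2T_0}\big(\lambda r,\mathcal C_{\lambda r}(\lambda\varepsilon')\big)<\lambda\varepsilon',$$
where the last step is the definition (2). This proves (12).

Now work on the events of Lemmas 7 and 9, and let $\varepsilon_j=\max_{a\in\mathcal C_j}\Delta_a$. By (6), an optimal candidate is never eliminated, and $\varepsilon_{j+1}\le2C_0(F_j+U_j+\kappa)$. By Lemma 10 and (12), there is an absolute constant $C_1\ge1$ such that
$$\varepsilon_{j+1}\le C_1\big(\lambda\varepsilon_j+\rho_{\lambda^2T_0}(p)+\kappa\big).$$
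Take $\lambda=1/(2C_1)$ and iterate from $\varepsilon_1\le1$. This gives
$$\varepsilon_{J+1}\le\frac1T+2C_1\big(\rho_{\lambda^2T_0}(p)+\kappa\big).$$
Finally, $T_0\gtrsim T/\Lambda$, and Lemma 7(b) gives $\kappa\lesssim n^2SL\ell^2/\tau$. The failure events add $O(1/T)$ to the expected regret. ∎

## Appendix C: Technical Lemmas

**Lemma 11 (Linearization).** Suppose that the support of each $p_e$ is contained in that of $p'_e$. Then, for every action $a$ and every $r\in[0,1]^{\mathcal Z}$,
$$\Big|\langle P'_a-P_a,r\rangle-\sum_{e,u}g_{a,e}(u)\big(p'_e(u)-p_e(u)\big)\Big|\le\sum_eq_a(e)\,\mathrm{KL}(p_e\|p'_e)=\mathrm{KL}(P_a\|P'_a).$$

**Proof.** Replacing $p$ by $(1-s)p+sp'$ and letting $s\downarrow0$ reduces the claim to equal supports.

Draw $X\sim P_a$, and put $\delta_e=p'_e(X_e)/p_e(X_e)-1$ for each visited row. The expression inside the absolute value is $\mathbb E[r(Z)\Xi]$, where
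$$\Xi=\prod_e(1+\delta_e)-1-\sum_e\delta_e .$$
Since $\mathbb E\Xi=0$ and $r\in[0,1]$, its absolute value is at most $\mathbb E(-\Xi)_+$. The inequality $y-1\ge\log y$ gives
$$(-\Xi)_+\le\sum_e\big(\delta_e-\log(1+\delta_e)\big).$$
The expectation of the right side is $\sum_eq_a(e)\,\mathrm{KL}(p_e\|p'_e)$. ∎

**Lemma 12 (Transfer of designs).** For $a\in\mathcal A$, let $f_a$ and $\underline f_a$ be nonnegative vectors on a finite set $I$ with $\sum_i(f_a(i)-4\underline f_a(i))_+\le\kappa_0$. For every design $\eta$ there are a design $\eta'$ and a set $I_0\subseteq I$ such that
$$\sum_{i\in I_0}f_a(i)\le9\kappa_0\ \text{ for all }a,\qquad f_\eta\le8\underline f_{\eta'}\ \text{ outside }I_0 .$$

**Proof.** Put $B=(f_\eta-4\underline f_\eta)_+$. By convexity, $\sum_iB(i)\le\kappa_0$. Let the design $\zeta$ maximize $\sum_{i:B(i)>0}B(i)\log(B(i)+\underline f_\zeta(i))$. First-order optimality gives, for every $a$,
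$$\sum_{i:B(i)>0}\frac{B(i)\underline f_a(i)}{B(i)+\underline f_\zeta(i)}\le\sum_{i:B(i)>0}\frac{B(i)\underline f_\zeta(i)}{B(i)+\underline f_\zeta(i)}\le\kappa_0 .$$
Let $I_0=\{i:\underline f_\zeta(i)<B(i)\}$. Then $\sum_{I_0}\underline f_a\le2\kappa_0$, and so $\sum_{I_0}f_a\le9\kappa_0$. Outside $I_0$ we have $f_\eta\le4\underline f_\eta+\underline f_\zeta$. Take $\eta'=(\eta+\zeta)/2$. ∎

**Lemma 13 (Standard inequalities).** Let $s>0$.

(i) A sum of independent centred variables, each bounded in absolute value by $b$ and with total variance $v$, has absolute value at most $\sqrt{2vs}+2bs/3$ with probability at least $1-2\exp(-s)$.

(ii) Let $\hat\theta$ be the mean of $M$ independent Bernoulli$(\theta)$ variables. Then $|\sqrt{\hat\theta}-\sqrt\theta|\le\sqrt{s/M}$ with probability at least $1-2\exp(-s)$. Also $\hat\theta\ge\theta/2$ with probability at least $1-\exp(-M\theta/8)$.

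(iii) Let $I_t$ be adapted indicators with conditional means $\theta_t$. With probability at least $1-\exp(-s)$, we have $\sum_{t\le t'}I_t\ge\frac12\sum_{t\le t'}\theta_t-s$ for all $t'$.

(iv) Probability distributions satisfy $H^2(\nu,\nu')\le\mathrm{KL}(\nu\|\nu')$. If $\nu\le B\nu'$, then $\mathrm{KL}(\nu\|\nu')\le(2+\log B)H^2(\nu,\nu')$.

(v) For nonnegative measures and $|h|\le1$, we have $|\langle\nu'-\nu,h\rangle|\le\langle\nu,h^2\rangle+2H^2(\nu,\nu')$.

**Proof.** Part (i) is Bernstein's inequality. Part (iv) is the standard comparison of KL divergence and Hellinger distance (Yang and Barron 1998). Part (ii) follows from Chernoff's bound and the first inequality in (iv). Part (iii) is Ville's inequality for the supermartingale $\exp\sum_t(\theta_t/2-I_t)$. For (v), write
$$\nu'-\nu=2\sqrt\nu\,(\sqrt{\nu'}-\sqrt\nu)+(\sqrt{\nu'}-\sqrt\nu)^2$$
and use $2xy\le x^2+y^2$. ∎
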